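# On the Attainable Accuracy of the dqds Algorithm for Singular Value Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic the dqds algorithm converges for all nonnegative shifts that preserve positivity. We study how accurate its limit can be in binary round-to-nearest arithmetic with unit roundoff $u$ and unbounded exponent range. For even $m\ge100$ with $m^3u\le1/256$, we construct an $m\times m$ bidiagonal matrix on which the usual one-division form of the dqds, with deflation at the bottom only, computes a squared singular value with relative error at least $m^2u/9$. This holds for every shift strategy that delivers the value within $m^2/40-m$ iterations. The $O(mNu)$ bound of Fernando and Parlett for $N$ iterations is therefore attained with $N$ of order $m$, although the data determine the value to within $O(mu)$. For the Johnson shift, a second example moves a singular value by order $m^2u$ in $m$ iterations, however the multiplications and divisions are ordered. We also show that, without deflation and to first order in $u$, the error is $O((m^2+N)u)$.

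## 1 Introduction

The singular values $\sigma_1\ge\cdots\ge\sigma_m$ of a matrix are usually computed after a reduction to a bidiagonal matrix $B$. Demmel and Kahan [4] showed that relative changes of size $u$ in the entries of $B$ cause relative changes of size $O(mu)$ in its singular values, and that bisection achieves this accuracy. The method preferred in practice is the much faster dqds algorithm of Fernando and Parlett [5, 10].

Aishima, Matsuo, Murota and Sugihara [1] proved that, if $B$ has nonzero bidiagonal entries and the shifts $s^{(n)}\ge0$ keep the variables positive, then the diagonal variables of the dqds satisfy

$$\lim_{N\to\infty}\Bigl(q_k^{(N)}+\sum_{n<N}s^{(n)}\Bigr)=\sigma_k^2. \tag{1}$$

They also showed that the Johnson shift [7] gives convergence of order 1.5. Later work has provided shifts of higher order [2], aggressive early deflation [9], and a worst-case bound on the number of iterations [8].

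Statement (1) concerns exact arithmetic. Under rounding, the analysis of [5] shows that one iteration changes each singular value by a relative amount $O(mu)$, so that $N$ iterations change it by $O(mNu)$. A complete computation typically takes a small multiple of $m$ iterations, which gives $O(m^2u)$. This bound looks pessimistic for two reasons. The iterates approach a diagonal matrix, whose singular values are perfectly conditioned. Moreover, some $m^2$ rounding errors would have to act in the same direction, while only $2m-1$ input numbers are available to arrange this. Error propagation in the related zero-shift QR iteration is studied in [3], but we know of no earlier example attaining the bound for the dqds.

This paper shows that the bound is attained, and that a better shift does not remove the loss. We assume that $m\ge100$ is even, that $m^3u\le1/256$, and that the exponent range is unbounded.

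- The main result (Theorem 5.1) gives one explicit matrix on which the relative error after $N>m$ iterations is at least about $(m^2/4-5m-5N)u$, for all shifts that preserve positivity. The errors are those actually committed by rounding to nearest in the one-division form of the dqds.
- For the Johnson shift, another matrix has a squared singular value displaced by a relative amount of at least $m^2u/16$ after $m$ iterations, for any ordering of the multiplications and divisions (Theorem 6.1).

In the other direction, for any $m$ and without deflation, the factor $mN$ can be replaced by $m^2+N$ to first order in $u$ (Theorem 4.1 and Corollary 4.1).

As in [1], deflation takes place only at the bottom of the matrix. We make no claim about codes, such as that of LAPACK, which also split or reverse the matrix.

## 2 Notation

Let $B$ be upper bidiagonal, with diagonal $b_1,b_3,\dots,b_{2m-1}$ and superdiagonal $b_2,b_4,\dots,b_{2m-2}$, all positive. Its singular values $\sigma_k=\sigma_k(B)$ are then distinct. The *array* of $B$ is

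$$(x_1,x_2,\dots,x_{2m-1})=(q_1,e_1,q_2,\dots,e_{m-1},q_m),\qquad x_j=b_j^2.$$

The input of the algorithm is the array, so no error from squaring is counted.

> **Assumption (A)** The arithmetic is binary, with unit roundoff $u$ and unbounded exponent range. Each operation is rounded to the nearest floating-point number.

Thus the floating-point numbers in $[1/2,1]$ are the multiples of $u$, and those in $[1,2]$ are the multiples of $2u$. We write $\mathrm{fl}$ for rounding and put $g=1+u$. Rounding is monotone, and

$$g^{-1}z\le \mathrm{fl}(z)\le gz\qquad(z>0). \tag{2}$$

For a positive floating-point number $e$ we have

$$\mathrm{fl}(d+e)=e\qquad\text{if }0\le d\le ue/2. \tag{3}$$

In this case we say that $d$ is *absorbed*.

## 3 The dqds algorithm in floating-point arithmetic

In this section we describe the algorithm and collect estimates for a single step. The current order of the matrix is denoted by $l$, and $e_0=e_l=0$.

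**Algorithm 3.1** One dqds step with shift $s$ [5]

1. $d_1:=\mathrm{fl}(q_1-s)$
2. **for** $k:=1,\dots,l-1$ **do**
3. $\quad\hat q_k:=\mathrm{fl}(d_k+e_k)$; $\ t:=\mathrm{fl}(q_{k+1}/\hat q_k)$
4. $\quad\hat e_k:=\mathrm{fl}(e_kt)$; $\ d_{k+1}:=\mathrm{fl}(\mathrm{fl}(d_kt)-s)$
5. **end for**
6. $\hat q_l:=d_l$

Step $n$ uses the shift $s^{(n)}$ and maps $B^{(n)}$ to $B^{(n+1)}$, where $B^{(0)}=B$. We put $S^{(n)}=s^{(0)}+\dots+s^{(n-1)}$ and allow this sum to be kept exactly. Without rounding, a step satisfies $\hat B^{\mathrm T}\hat B=BB^{\mathrm T}-sI$.

A *deflation* between two steps outputs $S^{(n)}+q_l$ and removes $e_{l-1}$ and $q_l$ from the array. We call a run *admissible* if the following conditions hold.

- **(S)** In each step $s\ge0$, and all the computed $d_k$ are positive.
- **(D)** A deflation is made only when $e_{l-1}\le\max\{\sigma_m^2,\ S^{(n)}+q_l\}$.

The shifts may be obtained in any way, including by trial steps that are discarded. Zero shifts always satisfy (S). Condition (D) covers runs without deflation, the test $e_{l-1}\le\epsilon$ of [1] for any $\epsilon\le\sigma_m^2$, and the test $e_{l-1}\le\epsilon(S^{(n)}+q_l)$ for any $\epsilon\le1$.

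By (2), a step satisfies $d_1=\mu_1(q_1-s)$ and

$$\hat q_k=\alpha_k(d_k+e_k),\qquad \hat e_k=\beta_k\frac{e_kq_{k+1}}{\hat q_k},\qquad d_{k+1}=\mu_{k+1}\Bigl(\gamma_k\frac{d_kq_{k+1}}{\hat q_k}-s\Bigr), \tag{4}$$

with $\alpha_k,\mu_k\in[g^{-1},g]$ and $\beta_k,\gamma_k\in[g^{-2},g^2]$. We also have $\hat q_k\ge\max\{d_k,e_k\}$ and $d_1\le q_1$. The three lemmas below use only these facts and (S). They therefore hold for any ordering of the multiplications and divisions.

The first lemma is the mixed stability theorem of [5], with constants adapted to (4).

**Lemma 3.1** (Mixed stability [5])**.** *A computed step is an exact step, preceded by multiplying the entries of the array by factors in $[g^{-3},g^3]$ and followed by multiplying them by factors in $[g^{-4},g^4]$.*

*Proof.* Apply the exact step to $q_1'=q_1$, $e_k'=e_k/\mu_k$ and $q_{k+1}'=\gamma_kq_{k+1}/\alpha_k$. By (4) it produces $d_k/\mu_k$, $\hat q_k/(\alpha_k\mu_k)$ and $\gamma_k\hat e_k/\beta_k$, where $\alpha_l=1$. □

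Multiplying one $x_j$ by a factor in $[g^{-1},g]$ multiplies each $\sigma_k^2$ by a factor in the same interval [4]. For a run without deflation we obtain the known bound

$$g^{-14mN}\le\frac{S^{(N)}+\sigma_k^2(B^{(N)})}{\sigma_k^2}\le g^{14mN}. \tag{5}$$

The convergence proof of [1] sums the rhombus rules. The next lemma gives one-sided versions of such sums under rounding.

**Lemma 3.2** (Sums of entries)**.** *We have*

$$d_{k+1}+s\le g^3d_kq_{k+1}/e_k,\qquad d_k\le g^3q_k, \tag{6}$$

$$\hat e_{k-1}+\hat q_k+s\le g^5(q_k+e_k), \tag{7}$$

$$\hat x_1+\dots+\hat x_{j-1}\le g^5(x_1+\dots+x_j), \tag{8}$$

$$\hat q_k+\hat e_k+\dots+\hat q_l\le g^5(d_k+e_k+q_{k+1}+\dots+q_l), \tag{9}$$

$$s+\hat e_{k-1}+\hat q_k+\dots+\hat q_l\le g^5(q_k+e_k+\dots+q_l). \tag{10}$$

*Proof.* By (4), $d_{k+1}+s\le g^3d_kq_{k+1}/\hat q_k$, which gives (6). Adding $\hat e_k$ gives $\hat e_k+d_{k+1}+s\le g^4q_{k+1}$, and also $d_1+s\le gq_1$. Together with $\hat q_k\le g(d_k+e_k)$, this proves (7). The other inequalities follow by summing (7) over consecutive rows. An unpaired end term is bounded by $\hat e_k\le g^2q_{k+1}$ in (8), and by $\hat q_k\le g(d_k+e_k)$ in (9). □

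We also need a lower bound on an entry that is valid for all shifts. Put $c_j=((B^{\mathrm T}B)^j)_{11}$ for $0\le j\le 2l-1$. This is the total weight of the closed walks of length $2j$ from the first vertex of a path with edge weights $b_1,b_2,\dots$. Hence $c_j$ is a homogeneous polynomial of degree $j$ in $x_1,\dots,x_j$ with nonnegative coefficients, and it contains the term $x_1\cdots x_j$. It follows that

$$\Theta_j(B):=x_1x_2\cdots x_j/c_{j-1}\le x_j.$$

**Lemma 3.3** (A nearly monotone quantity)**.** *For $2\le j\le2l-1$ we have $\Theta_{j-1}(\hat B)\ge g^{-6j}\,\Theta_j(B)$.*

*Proof.* By (7) and $\hat q_k\hat e_k\le g^2e_kq_{k+1}$, we have $0\le\hat B^{\mathrm T}\hat B\le g^5BB^{\mathrm T}$ entrywise. Since $c_{j-1}=x_1((BB^{\mathrm T})^{j-2})_{11}$, this gives $\hat c_{j-2}\le g^{5j}c_{j-1}/x_1$.

The inequalities $\hat q_k\hat e_k\ge g^{-2}e_kq_{k+1}$ and $\hat q_k\ge e_k$ give $\hat x_1\cdots\hat x_{j-1}\ge g^{-j}x_2\cdots x_j$ for either parity of $j$. Dividing the two estimates proves the claim. □

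## 4 An upper bound on the accumulated error

In this section we determine how long a singular value can remain sensitive to rounding. Its relative condition number is

$$\kappa_k(B)=\sum_{j=1}^{2m-1}|p_{k,j}|,\qquad p_{k,j}=\frac{\partial\log\sigma_k^2}{\partial\log x_j},$$

and it lies between $1$ and $2m-1$. Bound (5) charges the largest value at every step. The next theorem shows that the excess over $1$ is summable, uniformly in the matrix and the shifts.

**Theorem 4.1** (Summability of the condition numbers)**.** *For the exact dqds without deflation, with $0\le s^{(n)}<\sigma_m^2(B^{(n)})$, we have*

$$\sum_{n=0}^\infty\bigl(\kappa_k(B^{(n)})-1\bigr)\le2k(m-k)+2(k-1)(m-k+1)\le m^2. \tag{11}$$

*Proof.* Let $v_k$ and $w_k$ be unit right and left singular vectors for $\sigma_k$. Then

$$p_{k,2i-1}=b_{2i-1}w_{k,i}v_{k,i}/\sigma_k,\qquad p_{k,2i}=b_{2i}w_{k,i}v_{k,i+1}/\sigma_k.$$

With $p_{k,0}=p_{k,2m}=0$, the singular vector equations give $w_{k,i}^2=p_{k,2i-1}+p_{k,2i}$ and $v_{k,i}^2=p_{k,2i-2}+p_{k,2i-1}$. Therefore

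$$\kappa_k\le1+2\sum_i|p_{k,2i}|,\qquad \sum_ip_{k,2i}=\sum_i i\,(v_{k,i}^2-w_{k,i}^2). \tag{12}$$

Put $P_{k,j}=p_{1,j}+\dots+p_{k,j}$. The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$th compound matrix of $B$, whose nonzero entries are products of the $b_j$. This norm is nondecreasing in each $b_j$. Hence $P_{k,j}\ge0$ and $|p_{k,j}|\le P_{k,j}+P_{k-1,j}$.

Now put $X_k=\sum_i i\,(v_{1,i}^2+\dots+v_{k,i}^2)$. The sums in parentheses lie in $[0,1]$ and add up to $k$, so $X_k$ lies in a fixed interval of length $k(m-k)$. The left singular vectors of $B^{(n)}$ are the right singular vectors of $B^{(n+1)}$. Thus (12) gives

$$\sum_iP_{k,2i}(B^{(n)})=X_k(B^{(n)})-X_k(B^{(n+1)}).$$

The sum over $n$ is at most $k(m-k)$. Using this for $k$ and $k-1$ in (12) proves (11). □

**Corollary 4.1** (First-order error bound)**.** *Fix $B$, $N$ and shifts as in Theorem 4.1. Under the rounding errors (4), the computed matrix $B^{(N)}$ satisfies*

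$$\bigl|S^{(N)}+\sigma_k^2(B^{(N)})-\sigma_k^2\bigr|\le7(m^2+N)u\,\sigma_k^2+O(u^2)\qquad(u\to0).$$

*The constant in $O(u^2)$ may depend on $B$, $N$ and the shifts.*

*Proof.* By Lemma 3.1, step $n$ contributes at most $u\,(3\kappa_k(B^{(n)})+4\kappa_k(B^{(n+1)}))\,\sigma_k^2$ to first order, where the condition numbers are those of the exact iterates. Sum over $n$ and use (11). □

The theorem leaves room for a middle singular value to keep a condition number near $m$ during $m$ steps. The next construction is designed to use this room.

## 5 A lower bound for arbitrary shifts

In this section we construct the example and prove the main theorem. From now on we impose the following condition.

> **Assumption (B)** $m=2K\ge100$ with $K$ an integer, and $m^3u\le1/256$.

In particular $m^2u\le1/25600$ and $g^{8m^2}<1.001$. We use these bounds freely.

For $h\ge2$, define $r^{[h]}=(r_1^{[h]},\dots,r_{h-1}^{[h]})$ by

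$$r_{2k-1}^{[h]}=\frac{h-k+1}{(h-2k+2)(h-2k+1)},\qquad r_{2k}^{[h]}=\frac{k}{(h-2k+1)(h-2k)}. \tag{13}$$

Our array consists of a *head* of $m$ entries followed by a *block* of $m-1$ entries:

$$\bigl(\mathrm{fl}(u^5r_1^{[m]}),\dots,\mathrm{fl}(u^5r_{m-1}^{[m]}),\ \theta;\ \ y_1,\dots,y_{m-1}\bigr). \tag{14}$$

In this section we take

$$\begin{gathered}\theta=u^3/16,\qquad y_1=y_{m-1}=u,\qquad y_2=\mathrm{fl}\Bigl(1-\frac7{64m}\Bigr),\\ y_j=y_{j-1}+\begin{cases}8mu&(j\text{ odd})\\2u&(j\text{ even})\end{cases}\qquad(3\le j\le m-2).\end{gathered} \tag{15}$$

All entries are floating-point numbers between $u^6$ and $1$.

The head will force the block to move up by one position in each of the first $m$ steps, whatever the shifts are. As it moves, every second entry is divided and then multiplied by its predecessor. It is well known that this need not return the original number. The next lemma shows that the direction of the error can be prescribed.

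**Lemma 5.1** (Division followed by multiplication)**.** *Let $0.9\le z<y<1$ be floating-point numbers, and put*

$$D=(y-z)/u,\qquad \omega=D(1-z)/z,\qquad y'=\mathrm{fl}\bigl(z\,\mathrm{fl}(y/z)\bigr).$$

1. *If $0<\omega\le0.4$, then $y'=y+u$ for odd $D$, and $y'=y$ for even $D$.*
2. *If $0.6\le\omega<1$, then $y'=y-u$ for even $D$, and $y'=y$ for odd $D$.*

*Proof.* We have $y/z=1+(D+\omega)u$. This rounds to $1+Du$ for even $D$, and to $1+(D+1)u$ for odd $D$. Multiplication by $z$ gives $y-\omega zu$ and $y+(1-\omega)zu$, respectively. These numbers are rounded to multiples of $u$, and $0.4z<1/2<0.6z$. □

We first study the motion of the block on its own. Let $y_j^{(0)}=y_j$, and for $0\le n<m$ and $1\le j\le m-1$ let

$$y_j^{(n+1)}=\begin{cases}y_j^{(n)}&(j+n\text{ even}),\\ \mathrm{fl}\bigl(y_{j-1}^{(n)}\,\mathrm{fl}(y_j^{(n)}/y_{j-1}^{(n)})\bigr)&(j+n\text{ odd}).\end{cases} \tag{16}$$

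Here the $y_0^{(n)}$ are arbitrary positive floating-point numbers. In the second case we say that $y_j$ is *updated*. Put

$$\Pi^{(n)}=\frac{y_1^{(n)}y_3^{(n)}\cdots y_{m-1}^{(n)}}{y_2^{(n)}y_4^{(n)}\cdots y_{m-2}^{(n)}}.$$

**Lemma 5.2** (Drift of the block)**.** *For $0\le n\le m$ we have*

$$y_1^{(n)},\,y_{m-1}^{(n)}\in[0.99u,\,1.01u],\qquad 1-\frac{0.11}m\le y_j^{(n)}<1\quad(2\le j\le m-2). \tag{17}$$

*Moreover,*

$$\Pi^{(m)}\le g^{\,3m-(K-1)(K-2)}\,\Pi^{(0)}. \tag{18}$$

*Proof.* Each entry is updated $K$ times, each time by a factor in $[g^{-2},g^2]$. This gives the bounds on $y_1$ and $y_{m-1}$. An update changes $y_2$ by a multiple of $u$ smaller than $3u$ in modulus, so $y_2$ moves by at most $mu$ in total.

We claim that, for $3\le j\le m-2$, an update either leaves $y_j$ unchanged or moves it by $u$, downward for odd $j$ and upward for even $j$. Suppose that this has held so far. Initially $y_{m-2}-y_2=(K-2)(8m+2)u$. Since $(K-2)(8m+2)+m+1\le4m^2$ and $4m^2u\le1/(64m)$, the current entries satisfy

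$$\frac{3}{32m}\le1-y_j\le\frac7{64m}+(m+1)u\le\frac{0.11}m\qquad(2\le j\le m-2).$$

The current difference $D_j=(y_j-y_{j-1})/u$ lies in $[6.5m,\,9m]$ for odd $j$, and in $[2,\,m+2]$ for even $j$. In Lemma 5.1 we therefore have $0.6<\omega<1$ for odd $j$, and $0<\omega<0.12$ for even $j$. This proves the claim and (17) by induction.

Next we count the changes. Call $j$ *active* if $D_j$ has the parity for which an update changes $y_j$. Initially all $D_j$ are even, so the odd indices are active and the even ones are not. An index is inactive just after its own update, and a subsequent change of $y_{j-1}$ by $u$ makes it active.

It follows that $y_j$ changes in step $n$ whenever $j+n$ is odd and $n+3\le j\le m-2$. This is clear for $n=0$. For $n\ge1$, the index $j$ is inactive before step $n-1$, and by induction $y_{j-1}$ changes in that step. The total number of changes is thus at least

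$$\sum_{j=3}^{m-2}\Bigl\lfloor\frac{j-1}2\Bigr\rfloor=(K-1)(K-2).$$

Every change of one of these entries multiplies $\Pi$ by at most $g^{-1}$. The updates of $y_1$, $y_2$ and $y_{m-1}$ together multiply it by at most $g^{3m}$. □

By (17), any product of distinct entries among $y_2^{(n)},\dots,y_{m-2}^{(n)}$ lies in $[0.89,1]$.

We turn to the head. After $n$ steps it occupies the first $h=m-n$ positions. The next lemma shows that its last entry remains much larger than the others.

**Lemma 5.3** (Persistence of the head)**.** *Consider a run satisfying* (S) *from an array* (14) *with any $\theta\ge u^3/16$. Suppose that no entry of the head has been deflated. Then, for $0\le n<m$ and $h=m-n$,*

$$x_1^{(n)}+\dots+x_{h-1}^{(n)}\le2mu^5,\qquad \theta/m\le x_h^{(n)}\le2\theta. \tag{19}$$

*Proof.* The denominator of $r_j^{[m]}$ is $(m-j+1)(m-j)$ and its numerator is at most $m$. Hence $\sum_jr_j^{[m]}<m$, and both upper bounds follow from (8).

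Consider an exact step with zero shift on an array beginning with $r^{[h]}$. Substitution of (13) shows, by induction on $k$, that

$$d_k=\frac1{h-2k+1}\qquad(2k-1<h), \tag{20}$$

and that the new array begins with $r^{[h-1]}$. In such a step $c_j=x_1\hat c_{j-1}$, and $r_1^{[h]}=1/(h-1)$. Therefore $c_{m-1}=1/(m-1)!$ for an array beginning with $r^{[m]}$. On the other hand,

$$\prod_{j=1}^{m-1}r_j^{[m]}=\frac{(m!/K!)\,(K-1)!}{m!\,(m-1)!}=\frac1{K\,(m-1)!}.$$

By homogeneity and (2), $\Theta_m(B)\ge g^{-2m}\theta/K$. Lemma 3.3 now gives

$$x_h^{(n)}\ge\Theta_h(B^{(n)})\ge g^{-8m^2}\theta/K\ge\theta/m.\qquad\square$$

The next lemma shows that the dqds carries out the recursion (16). We call the entries after the block the *tail*, and denote their sum by $T^{(n)}$. Initially the tail is empty.

**Lemma 5.4** (Motion of the block)**.** *In every admissible run from* (14) *and* (15)*, the following holds for $0\le n\le m$. We have $x_{m-n+j}^{(n)}=y_j^{(n)}$ for $1\le j\le m-1$, where* (16) *is used with $y_0^{(n)}=x_{m-n}^{(n)}$. None of these entries is deflated, and*

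$$S^{(n)}+T^{(n)}\le mu^3. \tag{21}$$

*Proof.* We use induction on $n$, and include the bounds $S^{(n)}\le nu^3/8$ and $T^{(n)}\le g^{5n}nu^3/3$, which imply (21).

A deflation could reach the block in only two ways. If the tail is empty, then $e_{l-1}=y_{m-2}^{(n)}>0.9$ and $q_l\le1.01u$. If the tail has one entry, then $e_{l-1}=y_{m-1}^{(n)}\ge0.99u$ and $S^{(n)}+q_l\le mu^3$. Since $\sigma_m^2\le q_1^{(0)}\le2mu^5$, condition (D) excludes both.

Now consider step $n<m$. We put $h=m-n$ and omit the superscript $(n)$. By (S) and (19) we have $s<q_1\le u^3/8$, which gives the bound on $S^{(n+1)}$.

*Case 1: $n$ is even.* For $k=h/2$ we have $e_k=y_0$. By (6) and (19), $d_k/y_0\le32g^3m^2u^2\le u/4$. Repeated use of (6) gives

$$d_{k+i}\le g^{3i}\,\frac{d_k}{y_0}\cdot\frac{y_1y_3\cdots y_{2i-1}}{y_2y_4\cdots y_{2i-2}}\le\begin{cases}u^2/3&(1\le i<K),\\ u^3/3&(i=K).\end{cases}$$

Hence $d_k,\dots,d_{k+K-1}$ are absorbed. By (9), $T^{(n+1)}\le g^5(T^{(n)}+u^3/3)$.

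*Case 2: $n$ is odd.* For $k=(h+1)/2$ we have $q_k=y_0\le u^3/8$ and $e_k=y_1$. Thus $d_k/y_1\le u^2/7$, and

$$d_{k+i}\le g^{3i}\,\frac{d_k}{y_1}\cdot\frac{y_2y_4\cdots y_{2i}}{y_3y_5\cdots y_{2i-1}}\le u^2/6\qquad(1\le i<K).$$

All block entries are at least $0.99u$, so $d_k,\dots,d_{k+K-1}$ are again absorbed. The tail is nonempty because the array has odd length, and it begins with $q_{k+K}$. By (10), $T^{(n+1)}\le g^5T^{(n)}$.

In both cases, for $k\le i<k+K$, Algorithm 3.1 gives

$$\hat q_i=e_i,\qquad \hat e_i=\mathrm{fl}\bigl(e_i\,\mathrm{fl}(q_{i+1}/e_i)\bigr).$$

So the block moves up by one position and is transformed by (16). □

It remains to relate $\Pi$ to the singular value, and to show that later steps can repair the error only slowly.

**Theorem 5.1** (Attainable accuracy of the dqds)**.** *Under Assumptions* (A) *and* (B)*, let $B$ be given by* (14) *and* (15)*. In every admissible run of Algorithm 3.1, row $K$ takes part in at least $m+1$ steps. For every $N>m$ for which $q_K^{(N)}$ is computed, we have*

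$$S^{(N)}+\max\bigl\{q_K^{(N)},\ \sigma_K^2(B^{(N)})\bigr\}\le(1+u)^{-(m^2/4-5m-5N)}\,\sigma_K^2. \tag{22}$$

*In particular, if $N\le m^2/40-m$, then $S^{(N)}+q_K^{(N)}\le(1-m^2u/9)\,\sigma_K^2$.*

*Proof.* First we bound the true singular value from below. Let $Y$ be the trailing $K\times K$ submatrix of $B$, whose array is $(y_1,\dots,y_{m-1})$. By interlacing, $\sigma_K\ge\sigma_K(Y)$, and so

$$\sigma_K^{-2}\le\|Y^{-1}\|_F^2=\sum_{1\le i\le k\le K}\frac{y_{2i}y_{2i+2}\cdots y_{2k-2}}{y_{2i-1}y_{2i+1}\cdots y_{2k-1}}.$$

The term $(i,k)=(1,K)$ equals $1/\Pi^{(0)}$. The other $m-2$ terms with $i=1$ or $k=K$ are at most $1/(0.89u)$ each. The remaining terms, fewer than $m^2$ in number, are at most $1/0.89$ each. Since $\Pi^{(0)}\le u^2/0.89$, we obtain

$$\Pi^{(0)}\le(1+2mu)\,\sigma_K^2\le g^{2m}\sigma_K^2. \tag{23}$$

Next we bound the computed value from above. Put

$$Z^{(n)}=S^{(n)}+q_K^{(n)}+e_K^{(n)}+\dots+q_l^{(n)}.$$

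Deleting the first $K-1$ rows of $B^{(N)}$ and taking the Frobenius norm shows that the left-hand side of (22) is at most $Z^{(N)}$.

By Lemma 5.4, after $m$ steps the block forms the leading $K\times K$ submatrix, and row $K$ cannot yet be deflated. In step $m$, inequality (6) gives $d_K+s^{(m)}\le g^{3K-3}\Pi^{(m)}$. By (9), (21) and $\Pi^{(m)}\ge u^2/2$, we have

$$Z^{(m+1)}\le g^5\bigl(d_K+s^{(m)}+S^{(m)}+T^{(m)}\bigr)\le g^{3K+2m+2}\,\Pi^{(m)}.$$

In later steps (10) gives $Z^{(n+1)}\le g^5Z^{(n)}$, and deflation only decreases $Z$. Combining this with (18) and (23), we get $Z^{(N)}\le g^E\sigma_K^2$, where

$$\begin{aligned}E&=5(N-m-1)+(3K+2m+2)+3m-(K-1)(K-2)+2m\\&=5N+5m-5-m^2/4.\end{aligned}$$

This proves (22). If $N\le m^2/40-m$, the factor in (22) is at most $(1+m^2u/8)^{-1}\le1-m^2u/9$. □

Sorting the output does not help. The values delivered earlier from rows $K+1,\dots,m$ are bounded by (21) or by some $Z^{(n)}$ with $m<n\le N$. They therefore also lie below the right-hand side of (22).

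## 6 A lower bound for the dqds with the Johnson bound

Lemma 5.1 depends on the order of the operations in Algorithm 3.1. In this section we show that changing this order does not remove the loss for the shift analyzed in [1], namely

$$s=\Bigl(\max\Bigl\{0,\ \min_k\bigl(\sqrt{q_k}-\tfrac12(\sqrt{e_{k-1}}+\sqrt{e_k})\bigr)\Bigr\}\Bigr)^2. \tag{24}$$

Each of $e_kq_{k+1}/\hat q_k$ and $d_kq_{k+1}/\hat q_k$ may now be evaluated by one rounded multiplication and one rounded division in any order. We use the array (14) with

$$\theta=3Ku/8,\qquad y_1=\dots=y_{m-1}=1. \tag{25}$$

The error now arises in the additions. The entry $\theta$ is passed to the block in $K$ nearly equal portions, and each portion is absorbed.

The next lemma controls the size of these portions. It rests on the classical determinantal formulas for the qd scheme (see [6]).

**Lemma 6.1** (Size of the portions)**.** *Consider the run from* (14) *and* (25) *with zero shifts and no deflation. In step $n$, for odd $n<m$ and $k=(m-n+1)/2$, the computed $d_k$ is at most $0.392u$.*

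*Proof.* First consider exact arithmetic, starting from the unrounded entries $u^5r_j^{[m]}$. By (20), an even step adds $u^5$ to the last entry of the head. In an odd step this entry is $q_k$. For $k\ge2$, formulas (13) and (20) give $d_{k-1}=u^5/2$ and $e_{k-1}=(k-1)u^5/2$. Hence $d_k=q_k/k$ and $\hat e_{k-1}=(k-1)q_k/k$, and the first identity also holds for $k=1$. By induction, the exact $d_k$ is at most $\theta/K+Ku^5\le0.376u$.

Put $Q_k^{(n)}=q_1^{(n)}\cdots q_k^{(n)}$. In exact arithmetic $B^{(i-1)}\cdots B^{(0)}$ is the Cholesky factor of $(B^{\mathrm T}B)^i$. Therefore $Q_k^{(i)}=\Delta_k^{(i+1)}/\Delta_k^{(i)}$, where $\Delta_k^{(i)}$ is the leading $k\times k$ minor of $(B^{\mathrm T}B)^i$. By the Cauchy–Binet formula, $\Delta_k^{(i)}$ is a homogeneous polynomial of degree $2ki$ in the $b_j$ with nonnegative coefficients. So multiplying the entries of an array by factors in $[g^{-7},g^7]$ changes $Q_k$, after $i$ further exact steps, by a factor between $g^{-7k(2i+1)}$ and $g^{7k(2i+1)}$.

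By Lemma 3.1, the computed run is the exact run with one such perturbation at each of the times $0,\dots,n$. The computed $Q_k^{(n)}$ is thus within a factor $g^{7k(n+1)^2}$ of the exact one.

By (4), the computed $d_k$ is within a factor $g^{3k}$ of $Q_k^{(n)}/Q_{k-1}^{(n+1)}$, and the two are equal in exact arithmetic. It therefore exceeds the exact $d_k$ by a factor of at most

$$g^{3K+14K(m+1)^2}\le g^{8m^3}\le\exp(1/32)<1.04.\qquad\square$$

**Theorem 6.1** (Error of the dqds with the Johnson bound)**.** *Under Assumptions* (A) *and* (B)*, let $B$ be given by* (14) *and* (25)*. Apply $m$ steps with the shift* (24)*, without deflation and with any ordering of the multiplications and divisions. Then $S^{(m)}=0$ and*

$$\sigma_K^2(B^{(m)})\le(1-m^2u/16)\,\sigma_K^2.$$

*Proof.* We analyze the run with zero shifts and check afterwards that it agrees with (24). We show by induction that the block moves up by one position per step, that $y_1$ stays in $[g^{-m},g^m]$, and that the other block entries remain equal to $1$. The indices are as in Lemma 5.4.

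In an even step, (6) and (19) give $d_k/y_0\le u^3$, and hence $d_{k+i}\le2u^3$ for $1\le i\le K$. Thus $d_k,\dots,d_{k+K-1}$ are absorbed. The entry $y_1$ changes by a factor in $[g^{-2},g^2]$, and the others are reproduced exactly. By (9), $T^{(n+1)}\le g^5(T^{(n)}+2u^3)$.

In an odd step, Lemma 6.1 and (6) give $d_k,\dots,d_{k+K-1}\le0.4u$. These are again absorbed, and $T^{(n+1)}\le g^5T^{(n)}$ by (10). The only block entry that could change is $y_2=1$, when it is evaluated as $\mathrm{fl}(z\,\mathrm{fl}(1/z))$ with $z=y_1$. Write $z=1-\nu u$ with $|\nu|\le2m$. For even $\nu$ we have $z\,\mathrm{fl}(1/z)=1-\nu^2u^2$. An odd $\nu$ is necessarily positive, and then $z\,\mathrm{fl}(1/z)=1+u-\nu(\nu+1)u^2$. Both values round to $1$.

This completes the induction and gives $T^{(m)}\le2mu^3$. At each step some row has $e_{i-1}=q_i=e_i=1$, so the shift (24) is indeed zero.

Let $J$ be the $K\times K$ bidiagonal matrix of ones, and put $A=J^{\mathrm T}J$ and $\phi=\pi/(2m+2)$. The eigenvalues of $A$ are $\lambda_i=4\sin^2((2i+1)\phi)$ for $0\le i<K$. Let $a_i$ be the squared first components of the unit eigenvectors. Then $a_0=4\cos^2\phi/(m+1)$ and $\sum_ia_i/\lambda_i=(A^{-1})_{11}=K$.

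The first $K$ columns of $B^{(m)}$ contain the block, and the other columns contain the tail. Weyl's inequality gives

$$\sigma_K^2(B^{(m)})\le g^m\lambda_0+2mu^3\le(1+0.011\,m^2u)\,\lambda_0. \tag{26}$$

The last $K$ columns of $B$ have the Gram matrix $A+\mathrm{diag}(\theta,0,\dots,0)$. Its smallest eigenvalue $\lambda$ satisfies $\lambda\le\sigma_K^2$ by interlacing. Also $\lambda_0<\lambda\le\lambda_0+\theta a_0\le2\lambda_0\le\lambda_1/2$. The secular equation therefore gives

$$\frac{\theta a_0}{\lambda-\lambda_0}=1+\theta\sum_{i\ge1}\frac{a_i}{\lambda_i-\lambda}\le1+m\theta.$$

Since $\cot^2\phi\ge\phi^{-2}-1\ge4m(m+1)/\pi^2$, we obtain

$$\frac{\sigma_K^2}{\lambda_0}-1\ge\frac{\theta\cot^2\phi}{(m+1)(1+m\theta)}\ge\frac{4m\theta}{\pi^2(1+m\theta)}\ge0.075\,m^2u.$$

Comparison with (26) proves the theorem. □

Thus the limit in (1) would be wrong by a relative amount of at least $m^2u/16$ even if all later steps were exact.

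## 7 A numerical example

We illustrate Theorem 5.1 for $u=2^{-53}$, the unit roundoff of IEEE double precision. Assumption (B) then allows $m\le32768$. Table 1 evaluates (22) for any admissible run that delivers $\sigma_K^2$ within $10m$ steps. It also lists the bound $g^{2m-1}-1$ on the effect of rounding every entry of the array once. The figures are values of the proved bounds and do not come from a machine experiment.

**Table 1:** Relative errors in $\sigma_K^2$ for the matrix (14), (15)

| $m$ | error of the dqds, at least | effect of rounding the data, at most |
|---|---|---|
| 1024 | $2.2\times10^{-11}$ | $2.3\times10^{-13}$ |
| 8192 | $1.8\times10^{-9}$ | $1.9\times10^{-12}$ |
| 32768 | $2.9\times10^{-8}$ | $7.3\times10^{-12}$ |

In the last row the relative error in $\sigma_K$ itself exceeds $\sqrt u$, so half of the digits are lost.

## 8 Conclusion

Under Assumptions (A) and (B), the dqds in the form of Algorithm 3.1, with deflation at the bottom, can commit a relative error of order $m^2u$. One matrix forces this error on every admissible run of at most $m^2/40-m$ steps. The convergence theorem of [1] therefore has no floating-point counterpart with accuracy $o(m^2u)$ for such runs. With the Johnson shift, a displacement of the same order occurs for any ordering of the multiplications and divisions. Without deflation, the first-order error is at most $7(m^2+N)u$. We have not proved this upper bound with a remainder that is uniform in the matrix, nor treated splitting and reversal.
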